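\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}

\newcommand{\ol}[1]{{\overline{#1}}}
\newcommand{\ga}{\alpha}
\newcommand{\gb}{\beta}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\Gap}{\mbox{\sc Gap}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Deductive Inference for Interiors beyond Horn Theories:\\
Exact and Approximate Answers in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Makino and Ono showed that one can decide in linear time whether the $\ga$-interior of a Horn theory implies a given clause. We extend their theorem to CNF theories by means of the satisfiability index $Z$, which is at most $1$ for Horn theories. If $Z\le 1$, i.e., if the theory is q-Horn, we compute in linear time the least $\ga$ for which the implication holds, and so answer the query for all $\ga$ at once. For an arbitrary CNF theory, we enclose this least $\ga$ in an interval of length at most $(1+\eps)Z$. The algorithm is deterministic, does not need to know $Z$, and takes time linear in the input length and in $1/\eps$. We also prove lower bounds for every class of theories that is closed under lifts, that is, under splitting atoms into copies. For such a class and each fixed $\ga$, exact deduction is either solvable in linear time or co-NP-complete. If the supremum $z$ of the index on the class is finite, larger than $1$ and not an integer, then the additive error $\lfloor z\rfloor$ is attained in linear time, and any smaller error is NP-hard to attain.
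\end{abstract}

\section{Introduction}
A basic task of a knowledge-based system is deduction: it stores a theory $\Sigma$, receives a clause $c$, and has to tell whether $\Sigma\models c$. When the stored knowledge may contain mistakes, one would like to know how stable the answer is. Interiors, introduced by Makino and Ibaraki \cite{MI}, measure this stability. The $\ga$-interior $\sigma_{-\ga}(\Sigma)$ keeps those models of $\Sigma$ that remain models after any change of at most $\ga$ atoms. Thus $\sigma_{-\ga}(\Sigma)\not\models c$ says that $c$ has a counterexample that survives $\ga$ errors.

Although a CNF for the interior can be exponentially long, Makino and Ono \cite[Theorem~7]{MO} proved that, for a Horn theory $\Sigma$, a clause $c$ and an integer $\ga$, the query $\sigma_{-\ga}(\Sigma)\models c$ can be answered in linear time. In this paper, we ask how far linear time reaches when $\Sigma$ is an arbitrary set of clauses.

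Interiors shrink as $\ga$ grows. Hence there is a \emph{critical radius} $\rho(\Sigma,c)$ such that $\sigma_{-\ga}(\Sigma)\models c$ holds exactly for $\ga\ge\rho(\Sigma,c)$. We measure the distance of $\Sigma$ from the Horn case by the \emph{satisfiability index} $Z(\Sigma)$ of Boros, Crama, Hammer and Saks \cite{BCHS}. The theories with $Z(\Sigma)\le1$ are the \emph{q-Horn} theories \cite{BCH}. They include the Horn theories, the renamable Horn theories and the 2-CNFs.

\medskip
\noindent{\bf Main problems considered}. All theories in this paper are given by formulas. We study three problems.

\begin{itemize}
\item For which theories can queries to the interiors be answered exactly in linear time, and can all radii be treated together? For a q-Horn theory and one radius, polynomial time follows from the work of Kimura and Makino \cite{KM} on integer linear systems of index one.

\item For the other theories, how well can $\rho(\Sigma,c)$ be approximated in linear time? We say that an integer $r$ has \emph{error at most $e$} if $r\le\rho(\Sigma,c)\le r+e$. The closest earlier result is the $(2+\eps)$-SAT theorem of Austrin, Guruswami and H{\aa}stad \cite{AGH}. It concerns $k$-CNFs in which some assignment makes $g$ literals of every clause true. A model of such a formula can be found in polynomial time if $k\le2g$, by a random walk in the manner of Papadimitriou \cite{Pap} or by linear programming, while the task is NP-hard if $k>2g$.

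\item Can the answers be improved on special classes? We consider the classes that are closed under \emph{lifts}, i.e., under splitting atoms into copies. The classes named above are of this kind, as is every class defined by the permitted numbers of positive and negative literals in a clause.
\end{itemize}

\noindent{\bf Main results}. We write $\|\Sigma\|$ for the length of $\Sigma$, and $Z_\ga(\Sigma)\le Z(\Sigma)$ for the index of the natural CNF of the $\ga$-interior. Our results are as follows (see Figure~\ref{fig-0}).

\begin{itemize}
\item For a q-Horn theory, $\rho(\Sigma,c)$ can be computed in $O(\|\Sigma\|+|c|)$ time (Theorem~\ref{th-qhorn}). For any theory, the same time suffices to answer the query for all $\ga$ with $Z_\ga(\Sigma)\le1$ (Theorem~\ref{th-exact}). The theorem of Makino and Ono is the case of a Horn theory and a single $\ga$.

\item For every theory, a deterministic algorithm computes in $O(\|\Sigma\|/\eps+|c|)$ time two integers $r$ and $R$ with
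\[
r\le\rho(\Sigma,c)\le R\le r+(1+\eps)Z(\Sigma)
\]
(Theorem~\ref{th-general}). The constant in the time bound is independent of the radius, the index and the clause lengths. As a special case, the problem of \cite{AGH} is solved in $O(k\|\Sigma\|)$ time when $k<2g$. We know of no earlier linear time algorithm for that case.

\item Let $\cC$ be closed under lifts. For fixed $\ga$, deduction for the $\ga$-interiors of $\cC$ is co-NP-complete unless $Z_\ga\le1$ throughout $\cC$, so the first result covers all tractable cases if P${}\ne{}$NP (Corollary~\ref{cor-dich}). If the supremum $z>1$ of $Z$ on $\cC$ is finite and not an integer, then the error of the second result, for small $\eps$, is the least possible in polynomial time unless P${}={}$NP (Corollary~\ref{cor-error}). For an integer $z\ge2$, our two bounds on the error differ by one.
\end{itemize}

\begin{figure}[t]
\begin{center}
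\begin{tabular}{l|ccc}\hline
 & $z\le1$ & $z>1$, not an integer & $z\ge2$, an integer\\ \hline
Error attained in linear time & $0^{\,\star}$ & $\lfloor z\rfloor^{\,\dag}$ & $z^{\,\dag}$\\
Error that is NP-hard & -- & $\lfloor z\rfloor-1$ & $z-2$\\ \hline
\end{tabular}
\end{center}
$^\star$: Linear time for Horn theories and one radius at a time is due to \cite{MO}.\\
$^\dag$: The constant in the time bound depends on $z$.
\caption{Computing the critical radius on a class closed under lifts, where $z<\infty$ is the supremum of the index on the class}
\label{fig-0}
\end{figure}

The lower bounds belong to the theory of promise constraint satisfaction. Besides \cite{AGH}, the closest results are the dichotomy of Ficak, Kozik, Ol\v{s}\'ak and Stankiewicz \cite{FKOS} for symmetric Boolean relations, and the dichotomy of Brakensiek, Guruswami and Sandeep \cite{BGS} for ordered Boolean problems, which assumes the Rich 2-to-1 Conjecture. Our bound needs no conjecture, and it permits clauses of mixed signs over several sorts of atoms. We borrow the use of sharp thresholds from \cite{BGS} (see also Banakh and Michno \cite{BM}), and the decoding along chains from Brandts, Wrochna and \v{Z}ivn\'y \cite{BWZ}.

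Section~\ref{sec-def} collects the definitions. Section~\ref{sec-qhorn} gives the exact algorithm, and Section~\ref{sec-general} gives the algorithm for arbitrary theories. The lower bounds are proved in Section~\ref{sec-hard}.

\section{Preliminaries}
\label{sec-def}
\subsection*{Theories and Their Index}
A \emph{literal} is an atom $x$ or its negation $\ol{x}$, and $\ol{\ell}$ is the literal opposite to $\ell$. A \emph{clause} is a set of literals on distinct atoms, read as their disjunction. A \emph{theory} $\Sigma$ is a nonempty finite set of nonempty clauses, read as their conjunction, and $\|\Sigma\|=\sum_{d\in\Sigma}|d|$. A query clause $c$ may be empty. A \emph{vector} assigns $0$ or $1$ to each atom that occurs in $\Sigma$ or $c$. Running times refer to the usual word RAM.

A \emph{weighting} $w$ gives each literal a value in $[0,1]$ so that $w(\ell)+w(\ol{\ell})=1$. Put $w(S)=\sum_{\ell\in S}w(\ell)$. For an integer $\ga\ge0$, we define
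\[
Z_\ga(\Sigma)=\min_w\ \max\{w(S)\mid S\subseteq d\in\Sigma,\ |S|\le|d|-\ga\},
\]
where an empty maximum is $0$. The \emph{index} of $\Sigma$ is $Z(\Sigma)=Z_0(\Sigma)$ \cite{BCHS}, and $\Sigma$ is \emph{q-Horn} if $Z(\Sigma)\le1$. A Horn theory, in which each clause has at most one positive literal, is q-Horn: take $w(x)=1$ for all atoms $x$. Boros, Hammer and Sun \cite{BHS} gave a linear time algorithm that decides whether $\Sigma$ is q-Horn and, if so, finds a weighting with values in $\{0,\frac12,1\}$ such that $w(d)\le1$ for all $d\in\Sigma$.

A theory $\Sigma$ is a \emph{lift} of a theory $\Gamma$ if there is a map from the atoms of $\Sigma$ to the atoms of $\Gamma$ that, with signs preserved, sends each clause of $\Sigma$ bijectively onto a clause of $\Gamma$. Pulling back a weighting shows that $Z_\ga(\Sigma)\le Z_\ga(\Gamma)$ in this case. A class is \emph{closed under lifts} if it contains all lifts of its members.

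\begin{exmp}\rm
\label{ex-1}
Let $Q$ be a finite set of pairs. Consider the theories in which every clause has $p$ positive and $q$ negative literals for some $(p,q)\in Q$. This class is closed under lifts, and its largest index is
\[
z=\min_{0\le\theta\le1}\ \max_{(p,q)\in Q}\bigl(p\theta+q(1-\theta)\bigr).
\]
Indeed, $w(x)=\theta$ gives the upper bound. Equality holds for the theory of all such clauses over a large set of atoms, since an optimal weighting can be averaged over the permutations of the atoms. For $k$-CNFs we get $z=k/2$, and for $Q=\{(4,0),(1,7)\}$ we get $z=14/5$.
\end{exmp}

\subsection*{Interiors of Theories}
A vector $v$ is a model of the \emph{$\ga$-interior} $\sigma_{-\ga}(\Sigma)$ if all vectors within Hamming distance $\ga$ of $v$ are models of $\Sigma$ \cite{MI}. Let $\tau(d,v)$ be the number of literals of $d$ that are true in $v$. This is the distance from $v$ to the nearest vector falsifying $d$. Therefore
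\begin{equation}
\label{eq-int}
v\models\sigma_{-\ga}(\Sigma)\quad\Longleftrightarrow\quad \tau(d,v)\ge\ga+1\ \mbox{ for all } d\in\Sigma,
\end{equation}
which is another form of \cite[Lemma~3]{MO}. If all clauses have more than $\ga$ literals, the interior is thus the conjunction of the subclauses $S\subseteq d\in\Sigma$ with $|S|=|d|-\ga$, and $Z_\ga(\Sigma)$ is the index of this CNF. The \emph{critical radius} is
\[
\rho(\Sigma,c)=\max_{v:\,c(v)=0}\ \min_{d\in\Sigma}\tau(d,v).
\]
By (\ref{eq-int}), $\sigma_{-\ga}(\Sigma)\models c$ if and only if $\ga\ge\rho(\Sigma,c)$.

All vectors that falsify $c$ agree on the atoms of $c$. We call these atoms and their literals \emph{fixed}, and the other atoms and literals \emph{free}.

\begin{exmp}\rm
Let $\Sigma=\{x_1\vee x_2\vee x_3,\ \ol{x}_1\vee\ol{x}_2\vee\ol{x}_3\}$. The weights of the two clauses always add up to $3$, and $w\equiv\frac12$ shows that $Z(\Sigma)=\frac32$ and $Z_1(\Sigma)\le1$. So $\Sigma$ is not q-Horn, but the CNF of its $1$-interior is. For the empty query, the critical radius is $1$.
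\end{exmp}

\section{Deductive Inference from q-Horn Theories}
\label{sec-qhorn}
In this section, we answer queries exactly, first when the theory has index at most one, and then when only its interior does.

\subsection{Theories of Index at Most One}
Let $\Sigma$ be q-Horn, and let $w$ be a weighting found by the algorithm of \cite{BHS}. We call a free literal \emph{heavy}, \emph{half} or \emph{light} according as its weight is $1$, $\frac12$ or $0$. A clause has either one heavy literal and no half literal, or no heavy literal and at most two half literals.

It is convenient to give each clause $d$ its own integer \emph{demand} $a_d$. A \emph{solution} is a vector $u$ with $c(u)=0$ and $\tau(d,u)\ge a_d$ for all $d\in\Sigma$. As in the ordinary satisfiability test for q-Horn theories \cite{BCH}, we propagate on the heavy literals and then solve a 2-SAT instance.

A set $H$ of heavy literals determines a partial vector $v_H$. It falsifies $c$, makes a heavy literal true exactly when that literal is in $H$, and leaves the half literals unassigned. Let $\tau(d,v_H)$ count the literals of $d$ that $v_H$ makes true. We say that $H$ is \emph{safe} if all its literals are true in every solution. We say that $H$ is \emph{closed} if $\tau(d,v_H)\ge a_d$ for every clause $d$ that has a heavy literal outside $H$.

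\begin{lem}
\label{lem-prop}
Let $H$ be safe.
\begin{description}
\item[{\rm (i)}] If a clause $d$ has a heavy literal $h\notin H$ and $\tau(d,v_H)<a_d$, then $H\cup\{h\}$ is safe.
\item[{\rm (ii)}] If $H$ is closed and a solution exists, then some solution extends $v_H$.
\end{description}
\end{lem}

\begin{proof}
Let $u$ be a solution. A light literal that is false in $v_H$ has its opposite in $H$, and so it is false in $u$. Hence every light or fixed literal that is true in $u$ is true in $v_H$.

In (i), the literals of $d$ other than $h$ are light or fixed. If $h$ were false in $u$, we would have $\tau(d,u)\le\tau(d,v_H)<a_d$, a contradiction.

For (ii), extend $v_H$ to a vector $u'$ by copying $u$ on the half literals. A clause with a heavy literal outside $H$ meets its demand in $u'$, because $H$ is closed. In any other clause, every literal that is true in $u$ is true in $u'$. Thus $u'$ is a solution.
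\end{proof}

Whether $v_H$ extends to a solution is a 2-SAT problem. Suppose that $d$ has $j\le2$ half literals, and put $e=a_d-\tau(d,v_H)$. If $e\le0$, the clause imposes nothing. If $e>j$, there is no extension. If $e=j>0$, all its half literals must be true. In the remaining case $e=1$ and $j=2$, one of the two must be true. There are at most $2|\Sigma|$ half atoms in these constraints, and we number them once in advance. So, given the counts $\tau(d,v_H)$, the test takes $O(|\Sigma|)$ time \cite{APT}, where $|\Sigma|$ is the number of clauses.

A safe set remains safe when the demands increase. This lets Algorithm~\ref{alg-1} keep its work from one radius to the next.

\begin{algorithm}[htbp]
\caption{Radius-from-q-Horn-Theory}
\label{alg-1}
\begin{description}
\item[Input:] A q-Horn theory $\Sigma$ and a clause $c$.
\item[Output:] $\rho(\Sigma,c)$.
\item[Step\,0.] Compute $w$. Let $H:=\emptyset$ and $a:=1$.
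\item[Step\,1.] /* Close $H$ for the demands $a_d=a$. */\\
{\bf While} some clause $d$ has a heavy literal $h\notin H$ and $\tau(d,v_H)<a$, add $h$ to $H$.
\item[Step\,2.] {\bf If} $v_H$ does not extend to a solution for the demands $a_d=a$, {\bf then} output $a-1$ and halt.
\item[Step\,3.] Let $a:=a+1$ and go to Step 1. \qed
\end{description}
\end{algorithm}

\begin{thm}
\label{th-qhorn}
For a q-Horn theory $\Sigma$ and a clause $c$, the critical radius $\rho(\Sigma,c)$ can be computed in $O(\|\Sigma\|+|c|)$ time. For arbitrary given demands, the existence of a solution can be decided within the same bound.
\end{thm}

\begin{proof}
By Lemma~\ref{lem-prop}, $H$ is always safe, and Step 2 halts at the first $a$ for which there is no solution. This is $a=\rho(\Sigma,c)+1$.

We maintain the counts $\tau(d,v_H)$ and a queue of clauses to be inspected in Step 1. When $h$ enters $H$, we update and enqueue the clauses that contain $h$ or $\ol{h}$. This happens at most once for each atom, so it costs $O(\|\Sigma\|)$ in total. In addition, each value of $a$ costs $O(|\Sigma|)$ for one scan of the counts and one 2-SAT test. Let $\kappa\ge1$ be the length of a shortest clause. There are at most $\kappa+1$ values of $a$, and $\kappa|\Sigma|\le\|\Sigma\|$. This gives the time bound.

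For given demands, we run Steps 1 and 2 once, with $a_d$ in place of $a$.
\end{proof}

\subsection{Interiors of Index at Most One}
We now let $\Sigma$ be any theory, with shortest clause length $\kappa$. For $\ga\ge\kappa$ the interior has no model, and the answer to every query is Yes. For $\ga<\kappa$, we build a theory $\Phi_\ga$ with demands by treating each clause $d=\{\ell_1,\dots,\ell_q\}$ as follows.

\begin{itemize}
\item If $q\ge\ga+3$, we keep $d$, with demand $\ga+1$.
\item If $q=\ga+2$, we use a sequential encoding (cf.\ \cite{Sinz}). With new atoms $p_1,\dots,p_q$, we take the clauses $\ol{p}_j\vee\ell_j$ for $1\le j\le q$, and the clauses $\ol{p}_j\vee p_{j-1}$ and $p_{j-1}\vee\ell_j$ for $2\le j\le q$, all with demand $1$.
\item If $q=\ga+1$, we take the unit clauses $\ell_1,\dots,\ell_q$, with demand $1$.
\end{itemize}

\begin{lem}
\label{lem-phi}
Let $\ga<\kappa$. Then $\Phi_\ga$ has a solution if and only if $\sigma_{-\ga}(\Sigma)\not\models c$. Moreover, $\Phi_\ga$ is q-Horn if and only if $Z_\ga(\Sigma)\le1$.
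\end{lem}

\begin{proof}
Consider the clauses made for $q=\ga+2$. If $\ell_j$ is false, they force $p_{j-1},\dots,p_1$ and hence $\ell_{j-1},\dots,\ell_1$ to be true. Conversely, if at most one literal of $d$ is false, then $p_j=\ell_1\wedge\dots\wedge\ell_j$ satisfies them. So they express $\tau(d,v)\ge\ga+1$. The other two cases clearly express the same condition, and the first claim follows from (\ref{eq-int}).

The clauses made for $q=\ga+2$ have weight at most $1$ exactly when
\[
w(\ell_j)\le w(p_j),\qquad w(p_{j-1})\le w(p_j),\qquad w(p_{j-1})+w(\ell_j)\le1 .
\]
These inequalities imply $w(\ell_i)+w(\ell_j)\le1$ for all $i<j$. Conversely, the latter condition allows the choice $w(p_j)=\max_{i\le j}w(\ell_i)$. It follows that $Z_\ga(\Sigma)\le1$ if $\Phi_\ga$ is q-Horn.

Now let $w$ witness $Z_\ga(\Sigma)\le1$. Round the weights below $\frac12$ to $0$ and those above $\frac12$ to $1$. Two weights with sum at most $1$ still have sum at most $1$ afterwards, which settles the clauses with $q=\ga+2$. If $q\ge\ga+3$, any three literals of $d$ had total weight at most $1$. Hence at most two of them have nonzero weight after rounding, and $w(d)\le1$. Thus $\Phi_\ga$ is q-Horn.
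\end{proof}

\begin{thm}
\label{th-exact}
Given a theory $\Sigma$ and a clause $c$, one can find all $\ga<\kappa$ with $Z_\ga(\Sigma)\le1$, and decide $\sigma_{-\ga}(\Sigma)\models c$ for all of them, in a total of $O(\|\Sigma\|+|c|)$ time.
\end{thm}

\begin{proof}
For $\ga\le\kappa-3$, the clauses of $\Phi_\ga$ are those of $\Sigma$. By Lemma~\ref{lem-phi}, one q-Horn test and one run of Algorithm~\ref{alg-1} deal with all these radii. At most two radii remain. For each, we build $\Phi_\ga$, which has length $O(\|\Sigma\|)$, test whether it is q-Horn, and apply the second part of Theorem~\ref{th-qhorn}.
\end{proof}

\section{Deductive Inference from General Theories}
\label{sec-general}
For a theory of larger index, we give up propagation and use a local search that never looks at a weighting. It repeatedly takes a clause with the fewest true literals, and lets this clause cast one vote for each of its false free literals. An atom is flipped only after its false literal has collected as many votes as the atom has occurrences. This delay has two effects. The votes pay for the work of the flip, and opposite literals receive nearly equal numbers of votes. The second effect turns the votes into an upper bound on the critical radius.

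Algorithm~\ref{alg-2} has a parameter $\gb$ for the case in which only radii of at least $\gb$ are of interest. The basic case is $\gb=0$. For a literal $\ell$, let $\deg(\ell)$ be the number of clauses of $\Sigma$ that contain $\ell$ or $\ol{\ell}$. We assume that $1/\eps$ is a positive integer.

\begin{algorithm}[htbp]
\caption{Radius-from-General-Theory}
\label{alg-2}
\begin{description}
\item[Input:] A theory $\Sigma$, a clause $c$, an integer $\gb\ge0$ and $\eps>0$.
\item[Output:] Integers $r$ and $R$ with $r\le\max\{\rho(\Sigma,c),\gb\}\le R$.
\item[Step\,0.] Take any vector $v$ with $c(v)=0$. Let $r:=\gb$, $T:=0$, and $y(\ell):=0$ for all free literals $\ell$.
\item[Step\,1.] Take $d\in\Sigma$ that minimizes $\tau(d,v)$. Let $r:=\max\{r,\tau(d,v)\}$.
\item[Step\,2.] Let $F$ be a set of free literals of $d$ that are false in $v$, as large as possible subject to $|F|\le\max\{0,|d|-r\}$.\\
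{\bf If} $F=\emptyset$, {\bf then} output $r$ and $R:=r$, and halt.
\item[Step\,3.] /* Vote. */ Let $T:=T+1$.\\
{\bf For} each $\ell\in F$, let $y(\ell):=y(\ell)+1$, and if $y(\ell)$ is now a multiple of $\deg(\ell)$, change $v$ so that $\ell$ becomes true.
\item[Step\,4.] {\bf If} $\sum_\ell y(\ell)<(1+2/\eps)\|\Sigma\|$, {\bf then} go to Step 1.
\item[Step\,5.] Let $M:=\sum_x\max\{y(x),y(\ol{x})\}$, where $x$ ranges over the free atoms. Output $r$ and $R:=r+\lfloor M/T\rfloor$, and halt. \qed
\end{description}
\end{algorithm}

We first check that the output is correct, whatever the index is. Write $\rho=\rho(\Sigma,c)$.

\begin{lem}
\label{lem-sound}
The output of Algorithm~{\rm\ref{alg-2}} satisfies $r\le\max\{\rho,\gb\}\le R$.
\end{lem}

\begin{proof}
Only free atoms are flipped, so $c(v)=0$ throughout. Whenever $r$ increases, it takes the value $\min_d\tau(d,v)\le\rho$. Hence $\gb\le r\le\max\{\rho,\gb\}$, and it remains to prove $\rho\le R$.

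Let $u$ falsify $c$ and satisfy $\tau(d,u)\ge\rho$ for all $d\in\Sigma$. We claim that, in every execution of Step 2, at most $r$ literals of $d\setminus F$ are true in $u$. This is clear if $|F|=\max\{0,|d|-r\}$. Otherwise $F$ contains all free literals of $d$ that are false in $v$. Since $u$ and $v$ agree on the fixed literals, a literal of $d\setminus F$ that is true in $u$ is then true in $v$, and there are at most $\tau(d,v)\le r$ such literals. This proves the claim.

As $r$ never decreases, every set $F$ contains at least $\rho-r$ literals that are true in $u$, where $r$ now denotes the final value. If the algorithm halts with $F=\emptyset$, we get $\rho\le r=R$. Otherwise we sum over the $T$ executions of Step 3 and obtain
\[
T(\rho-r)\le\sum_{\ell\ {\rm free,\ true\ in}\ u}y(\ell)\le M .
\]
Since $\rho$ is an integer, $\rho\le R$.
\end{proof}

The index enters only in the next lemma.

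\begin{lem}
\label{lem-width}
The output of Algorithm~{\rm\ref{alg-2}} satisfies $R-r\le(1+\eps)Z_\gb(\Sigma)$.
\end{lem}

\begin{proof}
We may assume that the algorithm halts in Step 5. Put $m=\sum_x\min\{y(x),y(\ol{x})\}$. Consider a free atom, and let $\ell$ be its literal that is false at the start. Only false literals receive votes. So $\ell$ receives $\deg(\ell)$ votes, then $\ol{\ell}$ receives $\deg(\ell)$ votes, and so on in alternation. At all times, $0\le y(\ell)-y(\ol{\ell})\le\deg(\ell)$. Summing over the atoms gives $M-m\le\|\Sigma\|$. By Step 4, we also have $M+m\ge(1+2/\eps)\|\Sigma\|$. Hence $m\ge\|\Sigma\|/\eps$, and
\begin{equation}
\label{eq-bal}
M\le m+\|\Sigma\|\le(1+\eps)m .
\end{equation}
Let $w$ be a weighting that attains $Z_\gb(\Sigma)$, and let $F_1,\dots,F_T$ be the sets used in Step 3. Each $F_i$ is a subset of a clause $d$ with $|F_i|\le|d|-\gb$. Since $w(x)+w(\ol{x})=1$,
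\[
m\le\sum_x\bigl(w(x)y(x)+w(\ol{x})y(\ol{x})\bigr)=\sum_{i=1}^Tw(F_i)\le T\,Z_\gb(\Sigma).
\]
With (\ref{eq-bal}), this gives $M/T\le(1+\eps)Z_\gb(\Sigma)$.
\end{proof}

\begin{thm}
\label{th-general}
Given any theory $\Sigma$, a clause $c$, an integer $\gb\ge0$ and $\eps$, one can compute in $O(\|\Sigma\|/\eps+|c|)$ time integers $r\ge\gb$ and $R$ such that
\[
r\le\max\{\rho(\Sigma,c),\gb\}\le R\le r+(1+\eps)Z_\gb(\Sigma).
\]
If $r>\gb$, a model of $\sigma_{-(r-1)}(\Sigma)$ that falsifies $c$ is found within the same bound. In particular, for $\gb=0$, the value $r$ approximates $\rho(\Sigma,c)$ with error at most $\lfloor(1+\eps)Z(\Sigma)\rfloor$.
\end{thm}

\begin{proof}
The inequalities are Lemmas~\ref{lem-sound} and~\ref{lem-width}. For each clause $d$, we store $\tau(d,v)$ and a doubly linked list of its false free literals. The clauses are kept in buckets according to $\tau(d,v)$, with a pointer to the lowest nonempty bucket. When one count changes by one, a clause moves to an adjacent bucket and the pointer moves by at most one. Thus making $\ell$ true costs $O(\deg(\ell))$, which we charge to the $\deg(\ell)$ votes that caused the flip. Apart from the flips, one pass through Steps 1--4 costs $O(|F|)$, which we charge to the $|F|\ge1$ votes of that pass. The total number of votes is at most $(2+2/\eps)\|\Sigma\|$. Steps 0 and 5, and a possible last pass with $F=\emptyset$, take $O(\|\Sigma\|+|c|)$ time.

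If $r>\gb$, the required model is the vector $v$ at the last increase of $r$. We recover it by running the algorithm again up to that moment.
\end{proof}

The theorem can also be read as a deduction with two radii. For $\ga\ge\gb\ge0$, let $\Gap(\ga,\gb)$ be the problem of answering Yes if $\sigma_{-\gb}(\Sigma)\models c$, and No if $\sigma_{-\ga}(\Sigma)\not\models c$. If neither holds, both answers are allowed. For $\ga=\gb$, this is the exact deduction problem.

\begin{cor}
\label{cor-gap}
$\Gap(\ga,\gb)$ can be solved in $O(\|\Sigma\|/\eps+|c|)$ time for the theories with $(1+\eps)Z_\gb(\Sigma)<\ga-\gb+1$.
\end{cor}

\begin{proof}
Answer Yes if and only if $r=\gb$. If $r>\gb$, then $\rho>\gb$. If $r=\gb$, then $\rho\le R<\ga+1$.
\end{proof}

For example, let $\Sigma$ be a $k$-CNF in which some vector makes $g>k/2$ literals of every clause true. Take $c=\emptyset$, $\gb=0$ and $\eps=1/(k+1)$. Then $R-r<(k+1)/2\le g\le\rho$, so $r\ge1$, and Theorem~\ref{th-general} finds a model of $\Sigma$ in $O(k\|\Sigma\|)$ time.

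\section{Deductive Inference from Lifts of a Theory of Large Index}
\label{sec-hard}
We show that the threshold $\ga-\gb+1$ in Corollary~\ref{cor-gap} cannot be raised, even for the lifts of a single theory. The main step is a lemma on monotone set families.

\subsection{Monotone Families}
Let $L$ be a finite set. An \emph{up-set} is a family $V\subseteq2^L$, possibly empty, that is closed under taking supersets. Let $\mu_p$ be the distribution of a random subset of $L$ that contains each element independently with probability $p$. For an up-set $V$, the polynomial $\mu_p(V)$ is nondecreasing in $p\in[0,1]$. For $J\subseteq L$, we define
\[
\theta(V)=\int_0^1\bigl(1-\mu_p(V)\bigr)\,dp,
\]
\[
V^{J,0}=\{A\subseteq L\mid A\setminus J\in V\},\qquad V^{J,1}=\{A\subseteq L\mid A\cup J\in V\}.
\]
Then $V^{J,0}\subseteq V\subseteq V^{J,1}$ are up-sets, and $(V^{J,i})^{J',i}=V^{J\cup J',i}$ for $i=0,1$. We use Friedgut's junta theorem for $\mu_p$, combined with the Margulis--Russo formula, in the following standard form.

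\begin{prop}[\cite{Fri,Rus}]
\label{prop-fri}
For all $\eps,\delta>0$ there is an integer $b\ge1$, independent of $L$, with the following property. If $V$ is an up-set, $q\in[\eps,1-\eps]$, and the derivative of $\mu_p(V)$ at $p=q$ is at most $1/\eps$, then there are $J\subseteq L$ with $|J|\le b$ and a family $W$ such that membership of $A$ in $W$ depends only on $A\cap J$, and $\mu_q(V\triangle W)\le\delta$.
\end{prop}

Call an up-set $V$ \emph{$\eps$-sharp} if $\mu_p(V)<\eps$ for all $p$ with $0\le p\le\theta(V)-4\eps$.

\begin{lem}
\label{lem-boost}
For every $\eps\in(0,\frac14)$ there is an integer $b\ge1$ such that, for every up-set $V$ that is not $\eps$-sharp, some $J$ with $|J|\le b$ satisfies
\[
\theta(V^{J,1})\le\theta(V)-\eps^2/2\quad\mbox{and}\quad\theta(V^{J,0})\ge\theta(V)+\eps^2/2 .
\]
\end{lem}

\begin{proof}
Let $0\le p\le\theta(V)-4\eps$ and $\mu_p(V)\ge\eps$. We have $\mu_{p+3\eps}(V)\le1-\eps$, since otherwise $\theta(V)<p+4\eps$. So the measure of $V$ lies in $[\eps,1-\eps]$ on the whole interval $[p,p+3\eps]$. By the mean value theorem, its derivative is at most $1/\eps$ at some $q\in[p+\eps,p+2\eps]\subseteq[\eps,1-\eps]$. Take $J$ and $W$ from Proposition~\ref{prop-fri} with $\delta=\eps^2/4$.

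Both $W$ and its complement have $\mu_q$-measure at least $\eps/2$. Hence, for $A$ drawn from $\mu_q$,
\[
\Pr[A\in V\mid A\in W]\ge1-\eps/2,\qquad\Pr[A\in V\mid A\notin W]\le\eps/2 .
\]
Membership in $V^{J,0}$ and $V^{J,1}$ depends only on $A\setminus J$, and so is independent of membership in $W$. As $V^{J,0}\subseteq V\subseteq V^{J,1}$, we get $\mu_q(V^{J,1})\ge1-\eps/2$ and $\mu_q(V^{J,0})\le\eps/2$. By monotonicity, the measure of $V^{J,1}$ exceeds that of $V$ by at least $\eps/2$ on $[p+2\eps,p+3\eps]$. Likewise, the measure of $V$ exceeds that of $V^{J,0}$ by at least $\eps/2$ on $[p,p+\eps]$. Integration proves the lemma.
\end{proof}

We also need a simple way of sampling.
\begin{quote}
$(*)$ If numbers $p_\ell\in[0,1]$, $\ell\in d$, have sum at least an integer $g$, then there is a random set $D\subseteq d$ with $\Pr[\ell\in D]=p_\ell$ for all $\ell$, and with $|D|\ge g$ in every outcome.
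\end{quote}
To see this, lay half-open arcs of lengths $p_\ell$ end to end around a circle of length $1$, and take the arcs that contain a uniformly random point.

Fix a theory $\Gamma$ and an integer $g\ge1$. Let $\Lambda$ be the set of all literals on the atoms of $\Gamma$. A tuple $(A_\ell)_{\ell\in d}$ of subsets of $L$ is a \emph{$g$-cover} if each element of $L$ lies in at least $g$ of them. A \emph{$g$-system} consists of up-sets $U_\ell\subseteq2^L$, $\ell\in\Lambda$, such that
\begin{description}
\item[{\rm (a)}] $\emptyset\notin U_\ell$ for all $\ell$;
\item[{\rm (b)}] every member of $U_\ell$ meets every member of $U_{\ol{\ell}}$;
\item[{\rm (c)}] for every $d\in\Gamma$ and every $g$-cover $(A_\ell)_{\ell\in d}$, some $\ell\in d$ has $A_\ell\in U_\ell$.
\end{description}

\begin{lem}
\label{lem-key}
If $Z(\Gamma)>g$, then there are integers $s$ and $t$, independent of $L$, with the following property. In every $g$-system, some $U_\ell$ has a member of size at most $s$, but does not have $t$ pairwise disjoint members of size at most $s$.
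\end{lem}

\begin{proof}
Let $k$ be the largest clause length in $\Gamma$. Choose $\eps\in(0,\frac14)$ with $k\eps<1$ and $g+4k\eps<Z(\Gamma)$. With $b$ from Lemma~\ref{lem-boost}, put $s=b\lceil2|\Lambda|/\eps^2\rceil$, and choose $t>s$ so that $\int_0^1(1-p^s)^{t-s}dp\le\eps$. Call a set \emph{small} if its size is at most $s$. Call $\ell$ \emph{scattered} if $U_\ell$ has $t$ pairwise disjoint small members. Suppose, for a contradiction, that $U_\ell$ has no small member whenever $\ell$ is not scattered.

We first make the system sharp. Start with $J=\emptyset$. As long as one of the up-sets $U_\ell^{J,0}$ and $U_\ell^{J,1}$, $\ell\in\Lambda$, is not $\eps$-sharp, add to $J$ the set that Lemma~\ref{lem-boost} gives for it. The sum $\sum_\ell\bigl(\theta(U_\ell^{J,0})-\theta(U_\ell^{J,1})\bigr)$ starts at $0$ and is at most $|\Lambda|$. No term ever decreases, and one term increases by at least $\eps^2/2$ in each round. So the process ends with a small set $J$. For this $J$, write $U_\ell^i=U_\ell^{J,i}$ and $\theta_\ell^i=\theta(U_\ell^i)$. Note that $\theta_\ell^1\le\theta_\ell^0$.

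Next we extract weights. By (b), no set $A$ has both $A\in U_\ell^1$ and $L\setminus A\in U_{\ol{\ell}}^0$. Thus $\mu_p(U_\ell^1)+\mu_{1-p}(U_{\ol{\ell}}^0)\le1$, and integration gives $\theta_\ell^1+\theta_{\ol{\ell}}^0\ge1$. Define
\[
w(\ell)=\frac{\theta_\ell^0}{1+\theta_\ell^0-\theta_\ell^1},
\]
so that $0\le w(\ell)\le\theta_\ell^0$ and
\begin{equation}
\label{eq-fix}
w(\ell)=w(\ell)\,\theta_\ell^1+\bigl(1-w(\ell)\bigr)\,\theta_\ell^0 .
\end{equation}
Since $1-\theta_\ell^1\le\theta_{\ol{\ell}}^0$, we have $w(\ell)\ge\theta_\ell^0/(\theta_\ell^0+\theta_{\ol{\ell}}^0)$, where the denominator is at least $1$. The right-hand sides form a weighting. Hence some clause $d\in\Gamma$ satisfies
\begin{equation}
\label{eq-big}
w(d)\ge Z(\Gamma)>g+4k\eps .
\end{equation}

If $\ell$ is scattered, at least $t-s$ of its disjoint small members avoid $J$. Then $1-\mu_p(U_\ell^0)\le(1-p^s)^{t-s}$, and so $w(\ell)\le\theta_\ell^0\le\eps$. Therefore the set $d'$ of literals of $d$ that are not scattered has $w(d')\ge g$. For $\ell\in d'$ we have $J\notin U_\ell$, that is, $\emptyset\notin U_\ell^1$. For every $\ell$ we have $\emptyset\notin U_\ell^0$ by (a).

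Let $D\subseteq d'$ be any set with $|D|\ge g$. Put $V_\ell=U_\ell^1$ for $\ell\in D$, and $V_\ell=U_\ell^0$ for $\ell\in d\setminus D$. We claim that
\begin{equation}
\label{eq-small}
\sum_{\ell\in d}\theta(V_\ell)<g+4k\eps .
\end{equation}
If not, the numbers $p_\ell=\max\{0,\theta(V_\ell)-4\eps\}$ have sum at least $g$. Apply $(*)$ independently for each element of $L$. This yields a random $g$-cover $(A_\ell)_{\ell\in d}$ in which $A_\ell$ has distribution $\mu_{p_\ell}$. Each event $A_\ell\in V_\ell$ has probability less than $\eps$: this follows from sharpness if $p_\ell>0$, and from $\emptyset\notin V_\ell$ if $p_\ell=0$. As $k\eps<1$, there is an outcome with $A_\ell\notin V_\ell$ for all $\ell\in d$. Now take the sets $A_\ell\cup J$ for $\ell\in D$, and $A_\ell\setminus J$ for $\ell\in d\setminus D$. They form a $g$-cover because $|D|\ge g$, and none of them belongs to its $U_\ell$. This contradicts (c), and proves (\ref{eq-small}).

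Finally, choose $D\subseteq d'$ at random by $(*)$, with $\Pr[\ell\in D]=w(\ell)$. The expectation of $\theta(V_\ell)$ is $w(\ell)$ for $\ell\in d'$, by (\ref{eq-fix}), and it is $\theta_\ell^0\ge w(\ell)$ for the other $\ell\in d$. So (\ref{eq-small}) gives $w(d)<g+4k\eps$, contrary to (\ref{eq-big}).
\end{proof}

\subsection{The Reduction}
An instance of {\sc Layered Label Cover} has a label set $L$ and variables arranged in a sequence of layers. A constraint joins a variable $y$ to a variable $y'$ in a later layer, and is given by a map $\pi:L\to L$. A labeling $\lambda$ satisfies it if $\pi(\lambda(y))=\lambda(y')$. A \emph{chain} consists of one variable from each layer, every two of which are joined by a constraint. It is \emph{weakly satisfied} if at least one of these constraints is satisfied. The following is due to Brandts, Wrochna and \v{Z}ivn\'y, who adapted a construction of Dinur, Guruswami, Khot and Regev \cite{DGKR}.

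\begin{prop}[{\cite[Theorem~4.1]{BWZ}}]
\label{prop-llc}
For every number of layers, at least two, and every $\eta>0$, there is a label set $L$ for which it is {\rm NP}-hard to distinguish the following cases: some labeling satisfies all constraints; or every labeling weakly satisfies less than an $\eta$-fraction of the chains.
\end{prop}

\begin{thm}
\label{th-hard}
Let $\Gamma$ be a theory, and let $\ga\ge\gb\ge0$ be integers with $Z_\gb(\Gamma)>\ga-\gb+1$. Then $\Gap(\ga,\gb)$ is {\rm co}-{\rm NP}-hard for the lifts of $\Gamma$.
\end{thm}

\begin{proof}
Put $g=\ga-\gb+1$. We begin with $\gb=0$. Here $Z(\Gamma)>g$, and we must show that it is NP-hard to distinguish $\rho(\Sigma,c)\ge g$ from $\rho(\Sigma,c)=0$. Take $s$ and $t$ from Lemma~\ref{lem-key}, and take an instance from Proposition~\ref{prop-llc} with $|\Lambda|+1$ layers and $\eta=(st)^{-2}$.

We use the usual long code construction, with one table for each atom of $\Gamma$. For each variable $y$, atom $x$ of $\Gamma$ and set $A\subseteq L$, create an atom $\langle y,x,A\rangle$. For each constraint $\pi$ from $y$ to $y'$, identify $\langle y',x,A\rangle$ with $\langle y,x,\pi^{-1}(A)\rangle$. Let $\langle y,\ol{x},A\rangle$ denote the negation of $\langle y,x,L\setminus A\rangle$. Then, for all $\ell\in\Lambda$, the literals $\langle y,\ell,A\rangle$ and $\langle y,\ol{\ell},L\setminus A\rangle$ are opposite, and
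\begin{equation}
\label{eq-minor}
\langle y',\ell,A\rangle=\langle y,\ell,\pi^{-1}(A)\rangle .
\end{equation}
For each variable $y$, clause $d\in\Gamma$ and $g$-cover $(A_\ell)_{\ell\in d}$, put the clause $\bigvee_{\ell\in d}\langle y,\ell,A_\ell\rangle$ into $\Sigma$. Since $Z(\Gamma)>g$, some clause of $\Gamma$ has more than $g$ literals, so $\Sigma$ is nonempty. The identifications preserve $x$, and the map $\langle y,x,A\rangle\mapsto x$ shows that $\Sigma$ is a lift of $\Gamma$. Let $c$ consist of all literals $\langle y,\ell,\emptyset\rangle$. As $\Gamma$ and $L$ are fixed, the construction takes polynomial time.

Suppose that $\lambda$ satisfies all constraints. Make $\langle y,\ell,A\rangle$ true exactly when $\lambda(y)\in A$. This respects negation and the identifications. It falsifies $c$, and it makes at least $g$ literals of each clause of $\Sigma$ true. Hence $\rho(\Sigma,c)\ge g$. In particular, if $c$ happens to contain opposite literals, then no such $\lambda$ exists. In that event we output $\Gamma$ and one of its clauses instead, for which the critical radius is $0$.

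Conversely, suppose that $\rho(\Sigma,c)>0$, and let $v$ be a model of $\Sigma$ that falsifies $c$. Define the up-sets
\[
U_{y,\ell}=\{A\subseteq L\mid\langle y,\ell,B\rangle\mbox{ is true in $v$ for all }B\supseteq A\}.
\]
For each $y$, they form a $g$-system. Condition (a) holds because $c(v)=0$. If $A\in U_{y,\ell}$ and $A'\in U_{y,\ol{\ell}}$ were disjoint, the opposite literals $\langle y,\ell,A\rangle$ and $\langle y,\ol{\ell},L\setminus A\rangle$ would both be true, so (b) holds. If a $g$-cover violated (c), we could enlarge its sets to a $g$-cover whose clause is false in $v$, so (c) holds too. Moreover, by (\ref{eq-minor}), $A\in U_{y,\ell}$ implies $\pi(A)\in U_{y',\ell}$ for each constraint $\pi$ from $y$ to $y'$.

For each $y$, let $\ell_y$ be a literal given by Lemma~\ref{lem-key}. Let $H_y$ be the union of a maximal family of pairwise disjoint members of $U_{y,\ell_y}$ of size at most $s$. Then $1\le|H_y|\le st$, and $H_y$ meets every member of $U_{y,\ell_y}$ of size at most $s$. Choose each label $\lambda(y)$ uniformly and independently from $H_y$. Every chain has $|\Lambda|+1$ variables, and so it contains a constraint $\pi$ from some $y$ to some $y'$ with $\ell_y=\ell_{y'}$. Take a member $A\subseteq H_y$ of $U_{y,\ell_y}$ with $|A|\le s$. Then $\pi(A)$ is a member of $U_{y',\ell_{y'}}$ of size at most $s$, and hence meets $H_{y'}$. So this constraint is satisfied with probability at least $(st)^{-2}=\eta$. It follows that some labeling weakly satisfies at least an $\eta$-fraction of the chains. This completes the case $\gb=0$.

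For general $\gb$, let $\Gamma'$ consist of the nonempty sets $S\subseteq d\in\Gamma$ with $|S|=|d|-\gb$. Then $Z(\Gamma')=Z_\gb(\Gamma)>g$. Let $(\Sigma',c)$ be an instance constructed above for $\Gamma'$. Each clause of $\Sigma'$ is mapped onto such a set $S\subseteq d$. Extend it by $\gb$ literals that are mapped onto $d\setminus S$, using new atoms for each clause. The resulting theory $\Sigma$ is a lift of $\Gamma$, and $\rho(\Sigma,c)=\rho(\Sigma',c)+\gb$. Thus it is NP-hard to distinguish $\rho(\Sigma,c)\ge\ga+1$ from $\rho(\Sigma,c)=\gb$.
\end{proof}

For exact deduction, the upper and lower bounds meet.

\begin{cor}
\label{cor-dich}
Let $\cC$ be a class of theories closed under lifts, and let $\ga\ge0$ be fixed. If $Z_\ga(\Sigma)\le1$ for all $\Sigma\in\cC$, then $\sigma_{-\ga}(\Sigma)\models c$ can be decided in linear time for $\Sigma\in\cC$. Otherwise, the problem is {\rm co}-{\rm NP}-complete.
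\end{cor}

\begin{proof}
The first part is Theorem~\ref{th-exact}, together with the trivial case $\ga\ge\kappa$. The problem is in co-NP by (\ref{eq-int}), and its hardness is Theorem~\ref{th-hard} with $\gb=\ga$.
\end{proof}

\begin{cor}
\label{cor-error}
Let $\cC$ be a class of theories closed under lifts, and suppose that $z=\sup_{\Sigma\in\cC}Z(\Sigma)$ satisfies $1<z<\infty$. On $\cC$, the critical radius can be approximated with error at most $\lfloor z\rfloor$ in linear time, while approximating it with error at most $\lceil z\rceil-2$ is {\rm NP}-hard. In particular, if $z$ is not an integer and ${\rm P}\ne{\rm NP}$, no polynomial time algorithm has a smaller error than Algorithm~{\rm\ref{alg-2}} with a suitable fixed $\eps$.
\end{cor}

\begin{proof}
For the upper bound, apply Theorem~\ref{th-general} with $\gb=0$ and $(1+\eps)z<\lfloor z\rfloor+1$. For the lower bound, put $g=\lceil z\rceil-1\ge1$. Some $\Gamma\in\cC$ has $Z(\Gamma)>g$. By Theorem~\ref{th-hard}, it is NP-hard to distinguish $\rho\ge g$ from $\rho=0$ on the lifts of $\Gamma$. An approximation with error at most $g-1$ would make this distinction.
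\end{proof}

For instance, the optimal error is $(k-1)/2$ for $k$-CNFs with odd $k\ge3$, and it is $2$ for the class with $Q=\{(4,0),(1,7)\}$ in Example~\ref{ex-1}. Both are attained in linear time. For an integer $z\ge2$, we leave open whether the error $z-1$ can always be attained in linear time.

\end{document}
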